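# Tight Approximation Error Bound for Hyperbolic Ordinal Embedding of Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic ordinal embedding (HOE) can reproduce every distance comparison of a weighted tree in two dimensions, provided that the embedding space's radius is large enough. Existing generalization bounds for HOE grow with this radius, but it has not been known how large the radius must be, or what is lost by using a smaller one. In this paper, we determine the worst-case approximation error of HOE on trees up to absolute constant factors. In a ball of radius $R$ and dimension $D$, the best representations of a worst-case tree violate a $\Theta(1/(D+\ln(2+R)))$ fraction of the comparisons. In particular, representing an $N$-vertex tree exactly takes radius $\exp(\Theta(N))$ in the worst case, in every dimension from two up to a constant fraction of $N$. The lower bound needs no margin or distortion requirement. We also obtain matching bounds for the ramp risk under label noise. In the worst case, adding a dimension is worth as much as multiplying the radius by a constant.

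## 1. Introduction

Ordinal embedding places entities in a metric space so as to respect statements of the form "$i$ is closer to $j$ than to $k$." For hierarchical data, Suzuki et al. (2019) and Tabaghi & Dokmanić (2020) proposed to use hyperbolic space. The theoretical case for this hyperbolic ordinal embedding (HOE) rests on trees. Building on Sarkar (2011), Suzuki et al. (2021) showed that if the true dissimilarity is the distance of a weighted tree, then HOE in the hyperbolic plane attains the Bayes risk once the radius $R$ of the embedding space is sufficiently large. They also bounded HOE's generalization error by a quantity that grows like $e^{2R}$. To weigh these results against each other, one needs the approximation error at a given radius. Their construction does not provide it, because its radius depends on the smallest relative gap between two tree distances and is not bounded in terms of the number of entities.

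In this paper, we ask how fast HOE's approximation error on trees decays with the radius. We show that the worst-case decay is only logarithmic: with dimension $D$, the error has order
$$\frac{1}{D+\ln(2+R)}.$$
The upper bound holds for all weighted trees, whatever their size, degrees and weights. The lower bound holds for an explicit caterpillar, that is, a path with pendant leaves.

The difficulty of the lower bound is that ordinal data have no scale. A weighted path, however uneven its weights, fits into an arbitrarily small ball. We first use the rank of a Lorentz Gramian matrix to force one difference of distances to exceed a constant. We then use hyperbolicity to double that difference repeatedly. The difficulty of the upper bound is that low distortion does not protect nearly tied comparisons. We instead replace the tree by one with few real parameters, and round those parameters without changing any relevant sign.

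### 1.1 Our Contributions

We give matching upper and lower bounds on HOE's approximation error on weighted trees, jointly in the radius and the dimension (Theorem 1). We extend them to the noisy ramp risk for the two dissimilarity transformations considered by Suzuki et al. (2021) (Theorem 2). We also determine the order of the logarithm of the radius needed for exact representation (Corollary 1). To our knowledge, these are the first lower bounds on the radius of HOE for trees, and the first upper bounds independent of the weights.

### 1.2 Related Work

Sarkar (2011) embedded trees in the hyperbolic plane with distortion $1+\varepsilon$. Sala et al. (2018) showed that, for unweighted trees with longest path $\ell$ and maximum degree $d$, this costs order $(\ell/\varepsilon)\log d$ bits of precision in the worst case, and they studied the savings from higher dimension. Their lower bound does not apply to ordinal embeddings, which may distort distances freely. Generalization bounds in terms of the radius were given by Jain et al. (2016) for Euclidean space and by Suzuki et al. (2021) for HOE. Suzuki et al. (2023) obtained bounds polynomial in the radius for graph embedding. Rawal & Vishwanath (2026) compared the two geometries for learning Lipschitz predictors on hierarchies. Our subject is the approximation error that accompanies such statistical bounds.

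For general ordinal data, the Euclidean dimension needed for exact representation is linear in the number of entities (Bilu & Linial, 2005; Chatziafratis & Indyk, 2024). Arvanitakis et al. (2026) showed that accuracy on sparse sets of triplets can collapse when the dimension is too small.

Combinatorial data can force very large coordinates, as in integer realizations of disk graphs (McDiarmid & Müller, 2013). The closest result of this kind is due to Cabello et al. (2019). They showed that preserving the signs of all sums $a_i+b_j+c_k$ requires integers of size $2^{\Theta(N)}$ in the worst case. We use their rounding argument, and our doubling argument is a relative of their Fibonacci construction. Ours must also work with no unit of length, with only approximately additive distances, and with some comparisons violated.

## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\Lambda:=\ln(2+R)$. Throughout, $N\ge3$, $D\ge2$ and $R>0$. The constants $c_0,C_0,C_1,\dots$ and those hidden in asymptotic notation are absolute.

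### 2.1 Ordinal Embedding of a Tree

Let $T$ be a tree on $[N]$ with positive edge weights and path distance $\xi$. Following Suzuki et al. (2021), we assume that different pairs of distinct vertices have different distances. This assumption is not imposed on auxiliary trees in the proofs.

For distinct $i,j,k$ with $\xi(i,j)<\xi(i,k)$, we call $(i;j,k)$ a *true comparison*. There are $N(N-1)(N-2)/2$ of them.

### 2.2 Hyperbolic Space

The Lorentz inner product on $\mathbb R^{1+D}$ is $\langle x,y\rangle_M=-x_0y_0+\sum_{d=1}^Dx_dy_d$. Hyperbolic space and its distance $\Delta$ are given by
$$\mathbb L^D=\{x:\langle x,x\rangle_M=-1,\ x_0>0\},\qquad \cosh\Delta(x,y)=-\langle x,y\rangle_M .$$
We need Gromov's (1987) four-point condition with an explicit constant.

**Lemma 1.** *Any four points of $\mathbb L^D$, with mutual distances $\Delta_{ij}$, satisfy*
$$\Delta_{12}+\Delta_{34}\le\max\{\Delta_{13}+\Delta_{24},\ \Delta_{14}+\Delta_{23}\}+3 .$$

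All lemmas are proved in the Supplementary Materials.

### 2.3 Errors of HOE

Given representations $z=(z_1,\dots,z_N)\in(\mathbb L^D)^N$, we abbreviate $|ij|:=\Delta(z_i,z_j)$. We say that $z$ *satisfies* $(i;j,k)$ if $|ij|<|ik|$. Let $\operatorname{err}(z)$ be the fraction of true comparisons that $z$ does not satisfy.

Let $\psi(t)=\min\{1,\max\{0,1-t\}\}$ be the ramp loss as a function of the margin. For an increasing function $f$, define
$$\operatorname{err}_f(z):=\mathbb E\,\psi\big(f(|ik|)-f(|ij|)\big),$$
where $(i;j,k)$ is a uniformly random true comparison. Then $\operatorname{err}\le\operatorname{err}_f\le1$. We consider $f=\cosh$, used by Suzuki et al. (2021), and the identity $f=\mathrm{id}$, used by Suzuki et al. (2019).

## 3. Finite Radius Approximation Bound for HOE

### 3.1 Assumptions on Data Generation

We adopt the model in the tree example of Suzuki et al. (2021). A triplet is drawn uniformly, and its label is correct with probability $\frac12+\alpha$, where $0<\alpha\le\frac12$. A true comparison with margin $t$ therefore contributes $(\frac12+\alpha)\psi(t)+(\frac12-\alpha)\psi(-t)$ to the expected risk $\mathcal R(z)$. The Bayes risk is $\frac12-\alpha$. Checking the cases $t\ge0$ and $t<0$ gives
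$$2\alpha\operatorname{err}_f(z)\le\mathcal R(z)-\left(\tfrac12-\alpha\right)\le\operatorname{err}_f(z).\tag{1}$$
Thus, for fixed $\alpha$, the approximation error of a set of representations has the order of the least value of $\operatorname{err}_f$ on it.

### 3.2 Restriction on Representation Domain

Let $z_0=(1,0,\dots,0)$. Suzuki et al. (2021) introduced a hard and an averaged restriction on the radius:
$$\mathcal B_R=\Big\{z:\max_i\Delta(z_0,z_i)\le R\Big\},\qquad
\mathcal B^R=\Big\{z:\frac1N\sum_{i=1}^N\cosh^2\Delta(z_0,z_i)\le\cosh^2R\Big\}.$$
We have $\mathcal B_R\subset\mathcal B^R$. We prove upper bounds in the smaller set and lower bounds in the larger one, so every result holds for both.

### 3.3 Main Result: Approximation Error

**Theorem 1.** *There are constants $c_0,C_0>0$ and weighted caterpillars $T_N$ on $[N]$, of maximum degree at most three, such that the following hold for all $D\ge2$ and $R>0$.*

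*(i) Every weighted tree has representations $z\in\mathcal B_R$ with*
$$\operatorname{err}(z)\le\frac{C_0}{D+\Lambda}.$$

*(ii) If $N\ge C_0(D+\Lambda)$, then all representations $z\in\mathcal B^R$ of $T_N$ have*
$$\operatorname{err}(z)\ge\frac{c_0}{D+\Lambda}.$$

For the ramp loss, the answer depends on the transformation.

**Theorem 2.** *The constants and trees in Theorem 1 can be chosen so that the following also hold.*

*(a) If $R\ge D$, then (i) and (ii) hold with $\operatorname{err}_{\cosh}$ in place of $\operatorname{err}$.*

*(b) For all $D\ge2$ and $R>0$, (i) and (ii) hold with $\operatorname{err}_{\mathrm{id}}$ in place of $\operatorname{err}$ and with $\Lambda$ in place of $D+\Lambda$ throughout.*

We can now say how large a "sufficiently large" radius is.

**Corollary 1.**

*(i) Every weighted tree on $[N]$ has representations in $\mathbb L^2$, within radius $O(N^29^N)$, with $\operatorname{err}_{\cosh}=\operatorname{err}_{\mathrm{id}}=0$.*

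*(ii) If $D\le N/(2C_0)$ and $z\in\mathcal B^R$ satisfies all true comparisons of $T_N$, then $R>e^{N/(2C_0)}-2$.*

**Remark 1.** The range of dimensions in Corollary 1(ii) is optimal up to a constant factor. If $D\ge N$, the standard construction near a regular simplex (Bilu & Linial, 2005) gives $\operatorname{err}=0$ within any radius; see Section E.

### 3.4 Comparison between Radius and Dimension

Suppose that we want $\operatorname{err}_{\cosh}\le\varepsilon$ on every tree. In any fixed dimension, the necessary and sufficient radius is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$. In contrast, $D=R=O(1/\varepsilon)$ also suffices. Using a low dimension therefore costs an exponential increase in the radius. For $f=\mathrm{id}$, Theorem 2(b) shows that no choice of dimension avoids this cost.

For $f=\cosh$ and $S$ training comparisons, Suzuki et al. (2021) bound the excess risk of empirical risk minimization over $\mathcal B_R$, with probability $1-\delta$, by
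$$O\left(e^{2R}\left(\sqrt{\frac{N\ln N}{S}}+\frac{N\ln N}{S}\right)+\sqrt{\frac{\ln(2/\delta)}{S}}\right).\tag{2}$$
For $R\ge D$, adding $C_0/(D+\Lambda)$ to (2) bounds the gap to the Bayes risk on every tree, by (1).

Now consider $T_N$ with $D\le N/(2C_0)$, at a radius where the Bayes risk is attainable. By Corollary 1, the bound (2) is trivial unless $S\ge\exp(\exp(\Omega(N)))$. This is a limit of guarantees that grow with the radius, and not a lower bound on sample complexity. Indeed, majority voting recovers all true comparisons from $O(\alpha^{-2}N^3\ln N)$ samples with high probability.

### 3.5 Limitation

Our constants are very large, and we have not optimized them. The lower bound concerns worst-case weighted trees. The weights of $T_N$ span an exponential range, whereas radius $O(N\ln N)$ suffices for all strict comparisons of an unweighted tree (Lemma 4). Finally, for $f=\cosh$ and $R<D$, our proofs place the worst-case ramp error between $\Omega(1/(D+\Lambda))$ and $O(1/(1+R))$. We do not determine its order when $R$ is much smaller than $D$.

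## 4. Proof Techniques

We first describe the obstacles. We then state the lemmas for the upper and lower bounds, and deduce the main results from them.

### 4.1 Difficulty in HOE and Our Solution

For the upper bound, rounding edge weights to a grid can reverse a constant fraction of the comparisons. Sign-preserving rounding avoids this, but produces integers exponential in the number of parameters. We therefore first reduce the tree to $O(n)$ parameters, at the cost of an $O(1/n)$ fraction of the comparisons. A random sample of vertices supplies thresholds from which most comparisons can be inferred, in the spirit of Kane et al. (2018).

For the lower bound, take $n$ random vertices from an embedding whose error is a small multiple of $1/n$. Up to order $n^2$ comparisons among them may fail, which is too many to remove by deleting vertices. However, only a small multiple of $n$ failures involve two of these vertices and one fixed reference vertex, and these can be removed. We design the tree so that the doubling argument uses only comparisons with a reference, while the rank argument tolerates $n^2$ other failures.

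### 4.2 Compression of a Tree

The first lemma is the rounding argument of Cabello et al. (2019), stated for general short linear forms.

**Lemma 2.** *For $\theta\in\mathbb R^t$ and an integer $s\ge1$, there is $\theta'\in\mathbb Z^t$ with $\|\theta'\|_\infty\le(s+1)^t$ such that $\operatorname{sgn}(a^\top\theta')=\operatorname{sgn}(a^\top\theta)$ for all $a\in\mathbb Z^t$ with $\|a\|_1\le s$.*

The next lemma is the core of the upper bound. None of its bounds depends on $N$.

**Lemma 3.** *For every weighted tree on $[N]$ and every integer $n\ge2$, there exist an unweighted tree $T'$ with at most $e^{C_1n}$ vertices, a map from $[N]$ to its vertices, and a partition of $[N]$ into at most $7n$ blocks with the following properties. Write $\xi'(i,j)$ for the distance in $T'$ between the images of $i$ and $j$.*

*(a) For all but a $19/n$ fraction of the true comparisons $(i;j,k)$, the vertices $j,k$ lie outside the block of $i$, and $\xi'(i,j)<\xi'(i,k)$.*

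*(b) There are vectors $w_i\in\mathbb R^3$ and matrices $A_{PP'}=A_{P'P}^\top\in\mathbb R^{3\times3}$, with entries in $[0,e^{C_1n}]$, such that $\xi'(i,j)=w_i^\top A_{PP'}w_j$ whenever $i\in P$ and $j\in P'$ for different blocks $P,P'$.*

We realize $\xi'$ in two ways, one using radius and the other using dimension. The first is an explicit additive variant of Sarkar's embedding.

**Lemma 4.** *An unweighted tree with $m\ge2$ vertices and distance $d$ has representations in $\mathbb L^2$, within radius $m\ln(300m^2)$, such that $d(i,j)<d(i,k)$ implies $|ik|-|ij|\ge2$.*

**Lemma 5.** *In the setting of Lemma 3, suppose $D\ge28n$. For every $R>0$, some $z\in\mathcal B_R$ has $\operatorname{err}(z)\le19/n$. If $R\ge C_2n$, then also $\operatorname{err}_{\cosh}(z)\le19/n$.*

### 4.3 A Caterpillar That Forces a Large Radius

For $N<8$, let $T_N$ be any admissible weighted path. Otherwise put $M=\lfloor N/8\rfloor$ and $L=4^{M+1}$. The spine of $T_N$ is a path whose vertices have the following nominal positions on the real line.

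| Vertices | Position |
|---|---|
| reference group $l$ ($M$ vertices) | $-2L-1$ |
| $s_j$, $j\in[M]$ | $-L-4^j$ |
| reference group $o$ ($M$ vertices) | $0$ |
| $p_j$, $j\in[M]$ | $4^j$ |
| reference group $x$ ($M$ vertices) | $2L$ |
| $b_j$, $j\in[M]$ | $2L+4^j$ |
| reference group $r$ ($M$ vertices) | $4L-1$ |
| $N-8M$ unused vertices | $5L$ |

Join a leaf $g_j$ to each $s_j$ by an edge of length $L$. Then perturb all edge weights to be positive and linearly independent over $\mathbb Q$, changing every distance by less than $1/4$. The distances are now distinct. Since nominal distances are integers, every strict inequality between them survives the perturbation.

We call $g_j,p_j,b_j$ the *items* of index $j$. A *sample* consists of $2n$ indices and one vertex from each reference group. We denote these four *references* by $l,o,x,r$. We renumber the indices as $1,\dots,2n$ in increasing order; the truth of the comparisons used below depends only on this order. A true comparison *belongs to the sample* if its vertices are references or items of the sample and no two of its items have the same index.

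For $\gamma\ge0$, say that $(i;j,k)$ *$\gamma$-fails* if $|ik|-|ij|\le\gamma$. A sample is *$\gamma$-clean* if, among the comparisons belonging to it,

- none that contains a reference $\gamma$-fails, and
- at most $n^2$ of the others $\gamma$-fail.

A $\gamma$-clean sample is also $0$-clean. For a sample, define
$$W_j:=|ob_j|-|ox|.$$

**Lemma 6.** *Let $n\ge2$, $4n\le M$ and $z\in\mathcal B^R$. If at most a $10^{-6}/n$ fraction of the true comparisons $\gamma$-fail, then there is a $\gamma$-clean sample with $|ox|\le2R+5$.*

The first $n$ indices create a gap between two distances.

**Lemma 7.** *If $n$ is a multiple of four, every $0$-clean sample satisfies*
$$e^{2W_{n+1}}\ge\frac{n}{832(D+1)}.$$

The last $n$ indices amplify the gap.

**Lemma 8.** *If $n$ is even, every $0$-clean sample with $W_{n+1}\ge16$ satisfies $|ox|>2^{n/2-2}$.*

### 4.4 Proofs of the Main Results

**Upper bounds in Theorems 1 and 2.** A gap of two between distances gives a margin of at least one for both $f=\mathrm{id}$ and $f=\cosh$. Hence Lemmas 3 and 4 give representations in $\mathbb L^2\subset\mathbb L^D$, within radius $e^{C_3n}$, for which all three errors are at most $19/n$. Taking $n=\lfloor(\ln R)/C_3\rfloor$ bounds them by $O(1/\Lambda)$. If this $n$ is less than two, the bound holds because errors are at most one. This proves the upper bound in Theorem 2(b).

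Likewise, Lemma 5 with $n=\lfloor D/28\rfloor$ gives $\operatorname{err}=O(1/D)$. With $n=\lfloor\min\{D/28,R/C_2\}\rfloor$, it gives $\operatorname{err}_{\cosh}=O(1/\min\{D,R\})$. Since $\min\{1/D,1/\Lambda\}\le2/(D+\Lambda)$, the remaining upper bounds follow.

**Lower bounds in Theorems 1 and 2.** Let $n$ be the least multiple of four with
$$n\ge832e^{32}(D+1)\qquad\text{and}\qquad 2^{n/2-2}\ge2R+5.$$
Then $n=O(D+\Lambda)$, so the hypothesis on $N$ gives $4n\le M$ if $C_0$ is large enough. Suppose $\operatorname{err}(z)\le10^{-6}/n$. Lemma 6 gives a $0$-clean sample with $|ox|\le2R+5$. Lemma 7 gives $W_{n+1}\ge16$, and Lemma 8 then gives $|ox|>2R+5$, a contradiction. This proves Theorem 1(ii). Since $\operatorname{err}_{\cosh}\ge\operatorname{err}$, it also completes Theorem 2(a).

For Theorem 2(b), replace the first condition on $n$ by $n\ge32$, so that $n=O(\Lambda)$. At most a $2\operatorname{err}_{\mathrm{id}}(z)$ fraction of the true comparisons $\frac12$-fail. If this is at most $10^{-6}/n$, Lemma 6 gives a $\frac12$-clean sample with $|ox|\le2R+5$. The comparisons $(o;x,b_1)$ and $(o;b_j,b_{j+1})$ yield $W_{n+1}>(n+1)/2>16$. Lemma 8 gives the same contradiction. ∎

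**Proof of Corollary 1.** Root the tree and apply Lemma 2, with $s=8$, to the vector of weighted vertex depths. An edge weight, or a difference of two distances, is an integer linear form in the depths with coefficient norm at most eight. We therefore obtain positive integer weights, at most $9^N$, with the same true comparisons. Subdividing the edges gives an unweighted tree with at most $N9^N$ vertices, and Lemma 4 proves (i).

For (ii), Theorem 1(ii) forces $N<C_0(D+\Lambda)$, and hence $\Lambda>N/(2C_0)$. ∎

## 5. Conclusion

We have shown that the worst-case fraction of a tree's comparisons that HOE must violate has order $1/(D+\ln(2+R))$. The hyperbolic plane can represent the ordinal data of every tree, but it may need a radius exponential in the number of vertices, and so may every hyperbolic space of sublinear dimension. These results supply the approximation term that complements the existing generalization bounds. They also show that, for weighted hierarchies with many scales, increasing the dimension can be exponentially more effective than increasing the radius.

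## References

- Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.
- Arvanitakis, D., Chatziafratis, V., and Luo, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. *ICML*, 2026. arXiv:2605.03346.
- Bilu, Y. and Linial, N. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 2005.
- Cabello, S., Cardinal, J., Iacono, J., Langerman, S., Morin, P., and Ooms, A. Encoding 3SUM. arXiv:1903.02645, 2019.
- Chatziafratis, V. and Indyk, P. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. *SOSA*, 2024. arXiv:2312.13490.
- Gromov, M. Hyperbolic groups. In *Essays in Group Theory*, 1987.
- Jain, L., Jamieson, K., and Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.
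- Kane, D. M., Lovett, S., and Moran, S. Near-optimal linear decision trees for k-SUM and related problems. *STOC*, 2018.
- McDiarmid, C. and Müller, T. Integer realizations of disk and segment graphs. *Journal of Combinatorial Theory, Series B*, 2013.
- Rawal, D. and Vishwanath, S. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047, 2026.
- Sala, F., De Sa, C., Gu, A., and Ré, C. Representation tradeoffs for hyperbolic embeddings. *ICML*, 2018.
- Sarkar, R. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.
- Suzuki, A., Wang, J., Tian, F., Nitanda, A., and Yamanishi, K. Hyperbolic ordinal embedding. *ACML*, 2019.
- Suzuki, A., Nitanda, A., Wang, J., Xu, L., Cavazza, M., and Yamanishi, K. Generalization error bound for hyperbolic ordinal embedding. *ICML*, 2021. arXiv:2105.10475.
- Suzuki, A., Nitanda, A., Suzuki, T., Wang, J., Tian, F., and Yamanishi, K. Tight and fast generalization error bound of graph embedding in metric space. *ICML*, 2023. arXiv:2305.07971.
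- Tabaghi, P. and Dokmanić, I. Hyperbolic distance matrices. *KDD*, 2020.

---

# Supplementary Materials

## A. Proof of Lemma 1

The matrix $(\cosh\Delta_{ij})$ is a rank-one matrix minus a positive semidefinite matrix, so it has at most one positive eigenvalue. The same holds after subtracting the identity. The resulting $4\times4$ matrix has zero diagonal and is nonzero, so it has exactly one positive eigenvalue and its determinant is nonpositive.

Define $a,b,c>0$ by
$$a^2=\cosh\Delta_{12}\cosh\Delta_{34},\qquad b^2=\cosh\Delta_{13}\cosh\Delta_{24},\qquad c^2=\cosh\Delta_{14}\cosh\Delta_{23}.$$
The determinant equals $(a+b+c)(a-b-c)(a-b+c)(a+b-c)$, which would be positive if $a>b+c$. Hence $a^2\le4\max\{b^2,c^2\}$. Since $e^t/2\le\cosh t\le e^t$ for $t\ge0$, the claim holds with the constant $\ln16<3$. ∎

## B. Proof of Lemma 2

For each integer vector $a$ with $\|a\|_1\le s$, impose $a^\top y\ge1$ if $a^\top\theta>0$, and $a^\top y=0$ if $a^\top\theta=0$. Negative signs are handled by $-a$. The resulting polyhedron contains a large multiple of $\theta$. It contains no line, because every coordinate is constrained.

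It therefore has a vertex $y$, which solves a nonsingular integer system $Ay=b$ with $b\in\{0,1\}^t$ and rows of $\ell_1$-norm at most $s$. The vector $\theta'=|\det A|\,y$ has the required signs. By Cramer's rule, its entries are, up to sign, determinants of integer matrices whose rows have $\ell_1$-norm at most $s+1$. They are thus integers of absolute value at most $(s+1)^t$. ∎

## C. Proof of Lemma 3

**Step 1: Blocks.** Root $T$. While more than $N/n$ vertices remain, choose a lowest vertex whose remaining subtree has more than $N/n$ vertices, mark it, and delete that subtree. Fewer than $n$ vertices are marked. Add the root and close the marked set under lowest common ancestors. This gives a set $B$ with $|B|\le2n$ such that each component of $T-B$ has at most $N/n$ vertices.

A *segment* is the path from a non-root vertex of $B$ to its nearest proper ancestor in $B$. Since $B$ is closed under lowest common ancestors, segments have disjoint interiors. For the same reason, each component of $T-B$ is adjacent either to exactly the two ends of one segment or to exactly one vertex of $B$. We call the union of $B$ and the segments the *skeleton*.

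We form blocks, each with two *ends* in $B$, which may coincide.

- Each vertex of $B$ is a block, with both ends equal to itself.
- Each component adjacent to two vertices of $B$ is a block with those ends.
- The components adjacent only to $b\in B$ are merged greedily into blocks of size at most $2N/n$, all but at most one of which have size greater than $N/n$. Both ends of these blocks are $b$.

There are at most $2n+2n+(n+2n)=7n$ blocks.

For $j$ in a block with ends $a,b$, put
$$u_j=\xi(j,a),\qquad v_j=\xi(j,b),\qquad\lambda_j=\xi(a,b).$$
These numbers satisfy
$$|u_j-v_j|\le\lambda_j\le u_j+v_j.\tag{3}$$
For different blocks $P,P'$, there are ends $c$ of $P$ and $c'$ of $P'$ such that
$$\xi(i,j)=\xi(i,c)+\xi(c,c')+\xi(c',j)\qquad\text{for all }i\in P,\ j\in P'.\tag{4}$$
The first term is $u_i$ or $v_i$, and the last is $u_j$ or $v_j$. These choices depend only on $P,P'$.

Conversely, give the segments any positive lengths, and choose any numbers $u_j,v_j$ satisfying (3) for those lengths, with $u_j=v_j=0$ on $B$. For each $j$, attach to the skeleton a pendant edge of length $(u_j+v_j-\lambda_j)/2$, at distance $(\lambda_j+u_j-v_j)/2$ from $a$ toward $b$. Map $j$ to its tip. Vertices of the same block with the same pair $(u_j,v_j)$ share one pendant edge, and edges of length zero are contracted. The resulting tree satisfies (4) with the same choices of ends. We call it the *model* of these data.

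**Step 2: Reduction to $O(n)$ parameters.** Let $Y$ consist of $n$ independent uniform vertices. Let $\theta$ list the weighted depths of the vertices of $B$, the numbers $u_y,v_y$ for $y\in Y$, and the diameter of $T$. It has at most $4n+1$ entries. Define the finite sets
$$F_s=\{\beta^\top\theta:\ \beta\text{ an integer vector},\ \|\beta\|_1\le s\}.$$
Then $\lambda_j\in F_2$. For $c,c'\in B$ and $y\in Y$, we have $\xi(c,c')\in F_4$ and $\xi(c,y)\in F_5$.

For $t$ between zero and the diameter, let $t^+$ be the least element of $F_9$ that is at least $t$. Set
$$\tilde u_j=\min\{u_j^+,\ v_j^++\lambda_j\},\qquad\tilde v_j=\min\{v_j^+,\ u_j^++\lambda_j\}.$$
These numbers lie in $F_{11}$ and vanish on $B$. By (3),
$$u_j\le\tilde u_j\le u_j^+,\qquad v_j\le\tilde v_j\le v_j^+ .$$
Their definition gives $|\tilde u_j-\tilde v_j|\le\lambda_j$, so they too satisfy (3). Let $\tilde\xi$ be the distance in their model, with the original segment lengths.

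We claim that, for $c\in B$ and $y\in Y$,
$$\xi(c,j)\le\xi(c,y)<\xi(c,k)\quad\Longrightarrow\quad\tilde\xi(c,j)<\tilde\xi(c,k).\tag{5}$$
Write $\xi(c,j)=\xi(c,c')+u_j$; the case of $v_j$ is identical. The number $\xi(c,y)-\xi(c,c')$ belongs to $F_9$ and is at least $u_j$, so it is at least $\tilde u_j$. Hence $\tilde\xi(c,j)\le\xi(c,y)<\xi(c,k)\le\tilde\xi(c,k)$, proving (5).

**Step 3: Counting the lost comparisons.** Let $i,j,k$ be uniformly random distinct vertices, independent of $Y$. Let $a,b$ be the ends of the block of $i$, and put $h(w)=\xi(w,j)-\xi(w,k)$. This function is nonzero at every vertex.

Suppose $j,k$ lie outside the block of $i$. Then $h(i)$ lies between $h(a)$ and $h(b)$. Indeed, if $j,k$ are reached through the same end, the three values agree. If $j$ is reached through $a$ and $k$ through $b$, put $H=\xi(a,j)-\xi(b,k)$. Then
$$h(a)=H-\lambda_i,\qquad h(i)=H+u_i-v_i,\qquad h(b)=H+\lambda_i,$$
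and (3) applies. The remaining case is symmetric. The same statement holds for $\tilde\xi$.

We exclude three events.

1. *The block of $i$ contains $j$ or $k$.* Each block is a singleton or has size at most $2N/n$, so this has probability at most $4/n$.

2. *The first event does not occur, and $h(a),h(b)$ have opposite signs.* Then the midpoint of the path from $j$ to $k$ is interior to the segment with ends $a,b$. Given $j,k$, this confines $i$ to one component of $T-B$. The probability is at most $(N/n)/(N-2)\le3/n$.

3. *For some $c\in\{a,b\}$, no $y\in Y$ satisfies*
$$\min\{\xi(c,j),\xi(c,k)\}\le\xi(c,y)<\max\{\xi(c,j),\xi(c,k)\}.$$
Fix $i,j,c$ and rank the vertices by their distance from $c$. If the ranks of $j$ and $k$ differ by $t$, the probability over $Y$ is $(1-t/N)^n$. At most two vertices $k$ correspond to each $t$. Summing over both ends bounds the probability of this event by
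$$\frac4{N-2}\sum_{t\ge1}e^{-tn/N}\le\frac{4N}{(N-2)n}\le\frac{12}n.$$

Fix $Y$ for which the union of these events has probability at most $19/n$. Outside this union, $h(a)$, $h(b)$ and $h(i)$ have the same sign. By (5), the corresponding differences for $\tilde\xi$ have that sign at $a$ and $b$, and therefore at $i$.

**Step 4: Rounding.** Apply Lemma 2 to $\theta$ with $s=52$. The map
$$\phi:F_{26}\to2\mathbb Z,\qquad\phi(\beta^\top\theta)=2\beta^\top\theta'\quad(\|\beta\|_1\le26),$$
is well defined and strictly increasing. It is additive on $F_s\times F_{s'}$ whenever $s+s'\le26$. Its values have magnitude at most $H_0:=52\cdot53^{4n+1}$.

Apply $\phi$ to the depths of the vertices of $B$, and put $u_j'=\phi(\tilde u_j)$ and $v_j'=\phi(\tilde v_j)$. Segment lengths remain positive. The inequalities (3) remain valid, since they involve forms of coefficient norm at most 24. Let $T'$ be the model of these data.

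For vertices in different blocks, (4) expresses $\tilde\xi(i,j)$ by a form of coefficient norm at most $11+4+11=26$. Thus $\xi'(i,j)=\phi(\tilde\xi(i,j))$. Together with Step 3, this proves (a).

All the new data are even integers, so all edge lengths of $T'$ are integers. There are at most $2n$ segments and $7n(H_0+1)^2$ pendant edges, each of length at most $H_0$. Subdividing gives an unweighted tree with $e^{O(n)}$ vertices. Finally, (4) for $\xi'$ is bilinear in $w_i=(1,u_i',v_i')^\top$ and $w_j$, with coefficients $0$, $1$ and $\xi'(c,c')$. This proves (b). ∎

## D. Proof of Lemma 4

We use the upper half-plane model, in which
$$2\cosh\Delta\big((x,y),(x',y')\big)=\frac{(x-x')^2+y^2+y'^2}{yy'}.$$
Number the vertices $1,\dots,m$, choose a root, and let $h(v)$ be the depth of $v$. Put $K=300m^2$. Represent $v$ by
$$x_v=\sum_u u\,K^{1-h(u)},\qquad y_v=K^{-h(v)},$$
where $u$ ranges over the non-root vertices on the path from the root to $v$, including $v$.

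If the lowest common ancestor of $v,w$ has depth $h$, then
$$2\cosh|vw|=\sigma K^{d(v,w)},\qquad\sigma:=K^{2h}\big((x_v-x_w)^2+y_v^2+y_w^2\big).$$
After their common terms are removed, $K^hx_v$ and $K^hx_w$ both lie in $[0,2m]$. Hence $\sigma\le4m^2+2\le5m^2$.

If one of $v,w$ is an ancestor of the other, or $v=w$, then $\sigma\ge1$. Otherwise, the leading remaining terms are distinct integers, and each tail lies in $[0,2m/K]\subset[0,\frac12]$. In this case $\sigma\ge\frac14$. Since $e^t\le2\cosh t\le2e^t$, we obtain
$$-\ln8\le|vw|-d(v,w)\ln K\le\ln(5m^2).$$
Thus a gap of at least one in $d$ gives a gap of at least $\ln(K/(40m^2))=\ln7.5>2$. Every point lies within $m\ln K$ of the root's image, which an isometry moves to $z_0$. ∎

## E. Proof of Lemma 5

Assign three coordinates of $\mathbb R^{21n}$ to each block. Let $\bar w_i$ equal $w_i$ on the coordinates of its block and zero elsewhere. Assemble the matrices $A_{PP'}$ into a symmetric matrix $A$ with zero diagonal blocks, and let $\|A\|$ be its operator norm. The vectors
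$$y_i=(\|A\|I-A)^{1/2}\bar w_i$$
satisfy $y_i^\top y_j=-\xi'(i,j)$ across blocks. Their norms are at most some positive $\rho=e^{O(n)}$.

Append one more coordinate per block. Use the coordinate of the block of $i$ to increase $\|y_i\|$ to exactly $\rho$. This leaves inner products across blocks unchanged, and uses at most $28n$ dimensions in total.

Set $z_i=(\cosh R,\ \rho^{-1}\sinh R\cdot y_i)$. Then $z\in\mathcal B_R$, and across blocks
$$\cosh|ij|=\cosh^2R+\rho^{-2}\sinh^2R\cdot\xi'(i,j).$$
Every comparison retained in Lemma 3(a) is therefore satisfied, with $\cosh$-margin at least $\rho^{-2}\sinh^2R$. This is at least one when $R\ge C_2n$. ∎

For Remark 1, take $A=(\xi(i,j))_{i,j}$ and let $\bar w_i$ be the $i$-th standard basis vector of $\mathbb R^N$. The norms of the $y_i$ are then already equal.

## F. Proof of Lemma 6

Since $M\ge8$, we have $N\le9M$. The number of $\gamma$-failing comparisons is therefore at most $\beta M^3$, where $\beta=365\cdot10^{-6}/n$. Put $m=4n$, so that $\beta m<0.002$.

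Independently choose the four references uniformly from their groups, and a uniformly random set of $m$ indices. Consider a fixed comparison with $t$ items of distinct indices and $3-t$ vertices from reference groups. All its vertices are chosen with probability at most
$$M^{t-3}(m/M)^t=m^t/M^3.$$
Let $\nu_t$ count the chosen $\gamma$-failing comparisons of this kind. Then $\mathbb E\nu_t\le\beta m^t$. By Markov's inequality, the conditions
$$\nu_0=\nu_1=0,\qquad\nu_2\le m/2,\qquad\nu_3\le m^2/16$$
all hold except with probability at most $(2+2+16)\beta m<0.04$.

Since $z\in\mathcal B^R$ and $N\le9M$, we have $\mathbb E\cosh^2\Delta(z_0,z_o)\le9\cosh^2R$. Hence, except with probability at most $1/4$, we have $\cosh\Delta(z_0,z_o)\le6\cosh R$, which implies $\Delta(z_0,z_o)\le R+\ln12$. The same holds for $x$.

Some choice satisfies all these conditions. For it, $|ox|\le2R+2\ln12<2R+5$. Delete one index from each comparison counted by $\nu_2$, and keep $2n$ of the remaining indices. Since $m^2/16=n^2$, the resulting sample is $\gamma$-clean. ∎

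## G. Proof of Lemma 7

In the original numbering, the nominal distances are $\xi(o,g_k)=2L+4^k$ and $\xi(g_j,g_k)=2L+4^k-4^j$ for $j<k$. Hence $(g_j;o,g_k)$ and $(g_k;g_j,o)$ are true for $j<k$, and $(g_k;g_h,g_j)$ is true for $j<h<k$.

We use the sample indices $1,\dots,n$. Put $\kappa=\cosh|og_n|-1$, and
$$q_k=\frac{\cosh|og_k|-1}{\kappa},\qquad Q_{jk}=\frac{\cosh|g_jg_k|-1}{\kappa}.$$
The comparisons $(o;x,g_k)$ show that $\kappa>0$ and $q_k>0$. Since the sample is clean,
$$0<q_j<Q_{jk}<q_k\le q_n=1\qquad(j<k).\tag{6}$$
Let $t_{jk}$ count the indices $h$ with $j<h<k$ and $Q_{hk}\ge Q_{jk}$. Cleanness also gives $\sum_{j<k}t_{jk}\le n^2$.

**Step 1: $Q_{jk}$ is usually close to $q_k$.** Write $t=t_{jk}\le k-j-1$. Among the $t+1$ indices $k-t-1,\dots,k-1$, some $h$ either equals $j$ or has $Q_{hk}<Q_{jk}$. In either case, (6) gives
$$Q_{jk}\ge Q_{hk}>q_h\ge q_{k-t_{jk}-1}.\tag{7}$$

Call $k$ *good* if $q_k-q_h\le2(k-h)/n$ for all $h<k$. At least $n/2$ indices are good, by the usual covering proof of the one-sided maximal inequality. Specifically, take the largest index $k$ that is not good, and a witness $h$. Record the interval $(h,k]$ and repeat among the indices at most $h$. The recorded intervals are disjoint and cover all indices that are not good. Their total length is at most $\frac n2\sum(q_k-q_h)\le\frac n2$.

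Put $E_{jk}=q_k-Q_{jk}\in(0,1)$. By (7),
$$\sum_{k\text{ good}}\ \sum_{j<k}E_{jk}\le\frac2n\sum_{j<k}(t_{jk}+1)\le3n.\tag{8}$$

**Step 2: The rank bound.** Choose good indices $j_1<k_1<j_2<k_2<\dots<j_{n/4}<k_{n/4}$. Define
$$w_s=z_{g_{k_s}}-z_{g_{j_s}},\qquad G_{st}=\kappa^{-1}\langle w_s,w_t\rangle_M .$$
The symmetric matrix $G$ has rank at most $D+1$. Its diagonal entries are $G_{ss}=2Q_{j_sk_s}\in(2q_1,2)$. For $s<t$,
$$G_{st}=E_{k_sk_t}-E_{j_sk_t}-E_{k_sj_t}+E_{j_sj_t}.$$
Thus $|G_{st}|\le2$. Each $E_{jk}$ occurs for at most one pair $s<t$, so (8) gives $\sum_{s\ne t}|G_{st}|\le6n$. Consequently,
$$\operatorname{tr}G\ge nq_1/2,\qquad\|G\|_F^2\le n+12n=13n.$$
The standard inequality $(\operatorname{tr}G)^2\le\operatorname{rank}(G)\|G\|_F^2$ (see, e.g., Alon, 2009) is Cauchy–Schwarz applied to the eigenvalues. It yields
$$q_1^{-2}\ge\frac n{52(D+1)}.\tag{9}$$

**Step 3: From a ratio to a difference.** Put $d=|ox|$ and $W=W_{n+1}$. The comparisons $(o;x,g_1)$ and $(o;g_n,b_{n+1})$, together with (6), give
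$$d<|og_1|<|og_n|<d+W.$$
The triangle inequality and $(x;b_{n+1},o)$ give $W\le|xb_{n+1}|<d$. So $0<W<d$. Using $\cosh t-1=2\sinh^2(t/2)$ and the fact that $\coth$ is decreasing, we obtain
$$q_1^{-1/2}\le\frac{\sinh((d+W)/2)}{\sinh(d/2)}=\cosh\frac W2+\coth\frac d2\,\sinh\frac W2\le2\cosh\frac W2\le2e^{W/2}.$$
Hence $q_1^{-2}\le16e^{2W}$, and (9) completes the proof. ∎

## H. Proof of Lemma 8

Every comparison used below belongs to the sample and contains a reference, so it is satisfied. Its truth can be read from the table in Section 4.3. In particular, for $j<k$, the comparisons
$$(p_j;o,p_k),\qquad(p_j;l,b_k),\qquad(b_j;p_k,r)$$
are true because $4^k>2\cdot4^j+1$ in the original numbering.

Define
$$U_j=|lp_j|-|lo|,\qquad V_j=|xo|-|xp_j|,\qquad Z_j=U_j+V_j.$$
The comparison $(l;o,p_j)$ gives $U_j>0$. We prove three inequalities for $j<k$.

**First inequality: $V_k>W_j-3$.** We have $|op_k|<|ox|$ and $|b_jx|<|b_jp_k|$. Lemma 1 therefore gives
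$$|ob_j|+|p_kx|\le|ox|+|p_kb_j|+3,$$
that is, $V_k\ge|ob_j|-|p_kb_j|-3$. The comparisons $(b_j;p_k,r)$, $(r;b_j,x)$ and $(x;r,o)$ give
$$|b_jp_k|<|b_jr|<|xr|<|xo|.$$
The inequality follows.

**Second inequality: $W_k>Z_j-3$.** We have $|p_jo|<|p_jx|$ and $|b_kx|<|b_ko|$. Lemma 1 therefore gives
$$|ox|+|p_jb_k|\le|ob_k|+|p_jx|+3.$$
Using $(p_j;l,b_k)$ and then $(o;x,l)$, we get
$$W_k\ge|p_jb_k|-|p_jx|-3>|p_jl|-|p_jx|-3=Z_j+|lo|-|xo|-3>Z_j-3.$$

**Third inequality: if $Z_j>3$, then $U_k>Z_j-6$.** By Lemma 1,
$$|lp_j|+|ox|\le\max\{|lo|+|p_jx|,\ |lx|+|op_j|\}+3.$$
The left side exceeds the first entry of the maximum by $Z_j>3$. So the maximum is attained by the second entry. Also, $|lp_j|<|lp_k|$ and $|xp_k|<|xp_j|$, so Lemma 1 gives
$$|lx|+|p_jp_k|\le|lp_k|+|p_jx|+3.$$
Combining these facts with $(p_j;o,p_k)$ yields
$$|lp_j|+|ox|\le|lx|+|op_j|+3<|lx|+|p_jp_k|+3\le|lp_k|+|p_jx|+6.$$
This rearranges to $U_k>Z_j-6$.

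**Doubling.** If $Z_j>3$ and $j+2\le2n$, the three inequalities give
$$Z_{j+2}=U_{j+2}+V_{j+2}>(Z_j-6)+(W_{j+1}-3)>2Z_j-12.$$
Equivalently, $Z_{j+2}-12>2(Z_j-12)$. The hypothesis $W_{n+1}\ge16$ and the first inequality give $Z_{n+2}>V_{n+2}>13$. By induction, $Z_{2n}-12>2^{n/2-1}$.

Finally, the triangle inequality and $(o;p_{2n},x)$ give $Z_{2n}\le2|op_{2n}|<2|ox|$. Therefore $|ox|>2^{n/2-2}$. ∎
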